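\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ATE}{\mathit{ATE}}
\newcommand{\mhi}{\overline{m}}
\newcommand{\mlo}{\underline{m}}
\allowdisplaybreaks

\title{How much variance does the wild bootstrap miss?\\ Sharp bounds for the average treatment effect with competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With competing risks, the average treatment effect can be estimated by applying the g-formula to cause-specific Cox models. The martingale-based wild bootstrap for this estimator holds the covariates fixed and therefore omits part of the variance. We determine how much harm this can do for given treatment hazard ratios. The largest possible omitted variance is found in closed form. If all log hazard ratios are at most $\eta$ in absolute value and $\eta\to0$, the worst-case coverage of confidence intervals passes from nominal to zero as the effect falls through the order $\eta^3$, and we give the exact limiting curve. For constant-width bands the threshold is $\eta^3\log(1/\eta)$. The test of no effect at any time is asymptotically exact with one or two causes of failure, whereas with three causes its type I error can be arbitrarily close to one.
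\end{abstract}

\section{Introduction}

When a time-to-event outcome is subject to competing risks, two treatments are often compared through the average treatment effect (ATE), the difference between the two potential cumulative incidences of the event of interest. A standard estimator fits one Cox model per cause and averages the predicted risk differences over the sample \citep{ozenne}. \citet{rf23} derived a martingale representation for this estimator and studied three resampling schemes: Efron's bootstrap, multipliers applied to the influence function, and a wild bootstrap in the tradition of \citet{lin}. Their subsequent simulations largely favored the wild bootstrap \citep{rf24}.

\citet{rf23} assign the same limit to all three schemes. This cannot hold in general. The first step in the proof of their Lemma~1 replaces the population effect by its average over the observed covariates, and the difference is of order $n^{-1/2}$. The wild bootstrap reproduces the fluctuation around the sample average, while the other two schemes also account for the sampling of covariates. The additional variance term is well known \citep{chen,imbens}, and it appears in the influence function of \citet[equations (10) and (11)]{ozenne}. Its importance is less clear. \citet{ye} warn against omitting it after logistic regression, whereas \citet{karim} finds it numerically negligible in additive hazards models. We know of no bound that compares it with the variance retained by the wild bootstrap.

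We ask how large the discrepancy can be once the cause-specific treatment hazard ratios are given, with baseline hazards, covariate effects, covariate distribution, treatment assignment and censoring left free. The answer rests on an extremal problem: which baseline hazards make the risk difference as large as possible? Its solution bounds the omitted variance. It also produces the least favorable models, because a maximal risk difference is insensitive, to first order, to every parameter except the treatment hazard ratios, so that the retained variance becomes small.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:limit} gives the limit of the estimator and solves the extremal problem. Section~\ref{sec:wild} treats confidence intervals, confidence bands and tests in turn, and Section~\ref{sec:disc} discusses the results. Three lemmas are proved in the appendix.

\section{Setting and Notation}\label{sec:setting}

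We observe $n$ i.i.d.\ individuals on $[0,\tau]$. Each has an event time $T$, a cause in $\{1,\dots,K\}$, a censoring time $C$, a treatment $A\in\{0,1\}$ and a bounded covariate vector $Z$. Event time and cause are independent of $C$ given $(A,Z)$. The cause-specific hazards are
\[
\lambda_k(u\mid a,z)=\theta_k^{\,a}\,r_k(z)\,\lambda_{0k}(u),\qquad r_k(z)=\exp(\beta_k^Tz^{(k)}),
\]
where $z^{(k)}$ collects the covariates in the model for cause $k$, the $\lambda_{0k}$ are bounded, and $\theta=(\theta_1,\dots,\theta_K)$ is the vector of treatment hazard ratios. Write $\Lambda_k$ for the cumulative hazards, $S=\exp(-\sum_k\Lambda_k)$, $f_k=S\lambda_k$ and $F_k=\int_0^\cdot f_k\,du$. Cause 1 is of interest, and
\[
\Delta(t,z)=F_1(t\mid1,z)-F_1(t\mid0,z),\qquad \ATE(t)=\E\Delta(t,Z).
\]
The estimator is $\widehat{\ATE}(t)=n^{-1}\sum_i\hat\Delta(t,Z_i)$, with the Cox and Breslow estimators plugged in.

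Let $N_k$, $M_k$ and $Y$ be an individual's counting processes, their martingales and the at-risk indicator. With $X_k=(A,Z^{(k)T})^T$, put
\[
s_k(u)=\E\big[Y(u)\theta_k^Ar_k(Z)\big],\quad e_k(u)=\frac{\E[Y(u)\theta_k^Ar_k(Z)X_k]}{s_k(u)},\quad \Sigma_k=\E\int_0^\tau(X_k-e_k)^{\otimes2}\,dN_k .
\]
By a \emph{model} we mean a distribution of this form such that $P(T\wedge C\ge\tau)>0$, every $\Sigma_k$ is positive definite, and $\Lambda_{01}(t)>0$ for all $t>0$. A model is \emph{balanced} if $A$ is a fair coin independent of $Z$ and there is no censoring before $\tau$. Our upper bounds hold for all models, and all our least favorable examples are balanced. The supremum norm on $[0,\tau]$ is $\|\cdot\|$, and $\alpha\in(0,1)$ is fixed.

\section{Asymptotic distribution and the omitted variance}\label{sec:limit}

For $u\le t$ define
\begin{align*}
\omega_k(u,t\mid a,z)&=\ind\{k=1\}-\frac{F_1(t\mid a,z)-F_1(u\mid a,z)}{S(u\mid a,z)}\in[-1,1],\\
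H_{k1}(u,t)&=\sum_{a=0}^1(2a-1)\,\E\big[\omega_k(u,t\mid a,Z)S(u\mid a,Z)\theta_k^{\,a}r_k(Z)\big],\\
H_{k2}(t)&=\sum_{a=0}^1(2a-1)\,\E\int_0^t\big((a,Z^{(k)T})^T-e_k(u)\big)\,\omega_k(u,t\mid a,Z)\,dF_k(u\mid a,Z),
\end{align*}
and for $u\in[0,\tau]$ let
\[
w_{t,k}(u,A,Z)=\ind\{u\le t\}\frac{H_{k1}(u,t)}{s_k(u)}+H_{k2}(t)^T\Sigma_k^{-1}\big(X_k-e_k(u)\big).
\]
The wild bootstrap process is $\hat U_n(t)=n^{-1/2}\sum_iG_i\sum_k\int_0^\tau\hat w_{t,k}(u,A_i,Z_i)\,dN_{ki}(u)$, with plug-in estimates $\hat w_{t,k}$ and independent standard normal multipliers $G_i$. Let $\xi$ be the covariance function of
\begin{equation}\label{eq:G}
\G_\xi(t)=\sum_{k=1}^K\Big(\int_0^tH_{k1}(u,t)\,d\mathbb M_k(u)+H_{k2}(t)^T\zeta_k\Big),
\end{equation}
where $\mathbb M_k$ is a Gaussian martingale with variance $\int_0^\cdot d\Lambda_{0k}/s_k$, $\zeta_k\sim\mathcal N(0,\Sigma_k^{-1})$, and all of these are independent.

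We use the following form of Lemma~1 and Theorems~1 and~3 of \citet{rf23}, which build on \citet{cheng}. The centering is $\ATE_n(t)=n^{-1}\sum_i\Delta(t,Z_i)$, the one to which their calculations apply. In $\mathcal D[0,\tau]$,
\begin{equation}\label{eq:rf}
\sqrt n(\widehat{\ATE}-\ATE_n)=\frac1{\sqrt n}\sum_{i,k}\int_0^\tau w_{\cdot,k}(u,A_i,Z_i)\,dM_{ki}(u)+o_p(1)\ \Rightarrow\ \G_\xi ,
\end{equation}
and $\hat U_n\Rightarrow\G_\xi$ conditionally on the data, in probability. For the population effect, the known extra term enters as follows.

\begin{lemma}\label{lem:limit}
$\sqrt n(\widehat{\ATE}-\ATE)\Rightarrow\G_\xi+\G_\gamma$, where $\G_\gamma$ is a centered Gaussian process, independent of $\G_\xi$, with covariance $\gamma(s,t)=\operatorname{Cov}(\Delta(s,Z),\Delta(t,Z))$.
\end{lemma}
\begin{proof}
The functions $F_1(t\mid a,\cdot)$ are bounded and monotone in $t$, so they form Donsker classes and $\sqrt n(\ATE_n-\ATE)\Rightarrow\G_\gamma$. The summands in \eqref{eq:rf} have mean zero given $(A_i,Z_i)$ and are thus uncorrelated with $\Delta(s,Z_i)$. The multivariate central limit theorem identifies the joint limit.
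\end{proof}

To bound $\gamma$, we find the range of $\Delta$. Set
\[
\mu=\max(1,\theta_1),\qquad\nu=\min(1,\theta_2,\dots,\theta_K).
\]
Let $\mhi(\theta)=0$ if $\mu=\nu=1$, and otherwise
\begin{equation}\label{eq:m}
\mhi(\theta)=\begin{cases}\dfrac{(\mu-1)^2}{\mu(\mu-\nu)}\,(\mu\nu)^{-1/(\mu-1)},&\mu\nu\ge1,\\[2ex]
\dfrac{(1-\nu)^2}{\nu(\mu-\nu)}\,(\mu\nu)^{1/(1-\nu)},&\mu\nu<1.\end{cases}
\end{equation}
Put $\mlo(\theta)=-\mhi(1/\theta_1,\dots,1/\theta_K)$.

\begin{theorem}\label{thm:range}
In every model with hazard ratios $\theta$, and for all $t$ and $z$,
\[
\mlo(\theta)\le\Delta(t,z)\le\mhi(\theta),\qquad\gamma(t,t)\le\big(\mhi(\theta)-\ATE(t)\big)\big(\ATE(t)-\mlo(\theta)\big).
\]
These bounds are sharp. For every $\theta$, $t\in(0,\tau]$ and $\delta\in[\mlo,\mhi]$, there is a sequence of balanced models along which $\ATE(t)\to\delta$ and $\gamma(t,t)\to(\mhi-\delta)(\delta-\mlo)$.
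\end{theorem}

For $K=1$, formula \eqref{eq:m} is the familiar maximum of $e^{-x}-e^{-\theta_1x}$. For $K\ge2$ the order in which the causes act matters, and the optimum may end with two causes acting together in a fixed proportion. Stationary phases of this kind also occur in the optimal learning problem of \citet{che}.

\begin{proof}
\emph{The bounds.} If $\mu=\nu=1$, let $Q(p)=p$. Otherwise let $p_*=(1-\nu)/(\mu-\nu)$, so that $\mu p_*+\nu(1-p_*)=1$, and define $Q(p_*)=\mu p_*$ and
\[
Q(p)=\mu p_*\Big(\frac p{p_*}\Big)^{\nu}\quad(p<p_*),\qquad Q(p)=1-\nu(1-p_*)\Big(\frac{1-p}{1-p_*}\Big)^{\mu}\quad(p>p_*).
\]
Then $Q$ is concave and continuous on $[0,1]$, continuously differentiable on $(0,1)$, and fixes $0$ and $1$. Solving $Q'=1$ gives $\max_p\{Q(p)-p\}=\mhi$. We claim that
\begin{equation}\label{eq:Q}
(1-p)Q'(p)\ge\mu(1-Q(p)),\qquad pQ'(p)\le\nu Q(p)\qquad(0<p<1).
\end{equation}
This is trivial if $\mu=\nu$. For $p\le p_*$ the second relation is an equality, and the first reads $Q(p)(\nu/p+\mu-\nu)\ge\mu$. The left side is nonincreasing on $(0,p_*]$ and equals $\mu$ at $p_*$. For $p\ge p_*$ the first relation is an equality, and the second reads $(1-Q(p))(\mu/(1-p)-\mu+\nu)\le\nu$. The left side is nonincreasing on $[p_*,1)$ and equals $\nu$ at $p_*$.

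Fix $t$, $z$ and $\varepsilon\in(0,1)$, write $\lambda_k=\lambda_k(\cdot\mid0,z)$, and let
\[
p_a(u)=\frac{F_1(t\mid a,z)-F_1(u\mid a,z)+\varepsilon S(t\mid a,z)}{S(u\mid a,z)}\in(0,1).
\]
Then $-p_a'=\sum_k\theta_k^{\,a}\lambda_k(\ind\{k=1\}-p_a)$ almost everywhere. By \eqref{eq:Q}, the function $y=p_1-Q(p_0)$ satisfies
\[
-y'=\lambda_1\big\{\theta_1(1-p_1)-(1-p_0)Q'(p_0)\big\}+\sum_{k\ge2}\lambda_k\big\{p_0Q'(p_0)-\theta_kp_1\big\}\le-\Big(\mu\lambda_1+\nu\sum_{k\ge2}\lambda_k\Big)y .
\]
Since $y(t)=\varepsilon-Q(\varepsilon)\le0$, it follows that $y(0)\le0$. Letting $\varepsilon\to0$ gives $F_1(t\mid1,z)\le Q(F_1(t\mid0,z))$, hence $\Delta\le\mhi$. Exchanging the arms gives $\Delta\ge\mlo$. The variance bound is $\E(\mhi-\Delta)(\Delta-\mlo)\ge0$, the inequality of \citet{bhatia}.

\emph{Extremal schedules.} A \emph{schedule} is a finite sequence of phases with constant control hazards. The treated hazards are $\theta_k$ times as large. We record the cause-1 risks $(p,q)$ of the control and treated arm at the end of the schedule. If $\mhi=0$, the empty schedule attains it. Otherwise we first reach $(p_*,\mu p_*)$. If $\nu=1$, the empty schedule does so. If $\nu=\theta_j<1$, a long phase with hazards $p_*$ for cause 1 and $1-p_*$ for cause $j$ does so in the limit.

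A preceding phase of cause $j$ alone, with cumulative hazard $x$, changes $(p,q)$ to $(e^{-x}p,e^{-\nu x}q)$. If $p_*<1$, a preceding phase of cause 1 alone changes $(1-p,1-q)$ to $(e^{-x}(1-p),e^{-\mu x}(1-q))$. These two operations trace out the graph of $Q$. Thus $q-p$ can approach $\mhi$, and by symmetry also $\mlo$. When $K\ge2$, appending a long phase of cause 2 leaves $(p,q)$ unchanged and makes the survival probabilities arbitrarily small.

\emph{Stacking schedules in one Cox model.} Given $J\ge2$ schedules, divide $[0,t]$ into $J$ consecutive intervals and rescale time so that schedule $j$ fills the $j$th. On that interval let the baseline hazards be $R^j$ times those of schedule $j$. Let $Z$ take the values $1,\dots,J$ with positive probabilities, and put $r_k(z)=R^{-z}$ for all $k$.

As $R\to\infty$, stratum $j$ has vanishing hazards before its own interval, and it then follows schedule $j$. Later intervals affect only its survivors. Its risks at time $t$ are therefore arbitrarily close to those of its schedule, provided that the schedule leaves sufficiently few survivors or that all later schedules are empty. Finally, add a sufficiently small positive constant to all baseline hazards on $[0,\tau]$. This makes every $\Sigma_k$ positive definite and yields a balanced model.

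Stack two schedules whose effects approach $\mhi$ and $\mlo$. If $K=1$, one of them is empty and is placed last. Choosing the stratum probabilities so that the mean effect tends to $\delta$ proves sharpness.
\end{proof}

The first part of the proof used only that the treated and control hazards at one value of $z$ have ratios $\theta_1\le\mu$ and $\theta_k\ge\nu$ for $k\ge2$, for some $\mu\ge1\ge\nu$. If $\max_k|\log\theta_k|\le\eta$, we may therefore take $\mu=e^\eta$ and $\nu=e^{-\eta}$, or $\nu=1$ when $K=1$. This gives
\begin{equation}\label{eq:B}
|\Delta(t,z)|\le B_K(\eta):=\begin{cases}(1-e^{-\eta})\exp\{-\eta/(e^\eta-1)\},&K=1,\\ \tanh(\eta/2),&K\ge2.\end{cases}
\end{equation}
Both values are sharp, so $B_1(\eta)\le B_2(\eta)\le\eta/2$.

\section{Accuracy of the wild bootstrap}\label{sec:wild}

Coverage and rejection probabilities below are limits as $n\to\infty$ in a fixed model. Worst cases over models are taken afterwards.

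\subsection{Confidence intervals}

Fix $t\in(0,\tau]$. By Lemma~\ref{lem:limit}, the wild bootstrap interval for $\ATE(t)$ has coverage
\begin{equation}\label{eq:cov}
2\Phi\Big(z_{1-\alpha/2}\big/\sqrt{1+\gamma(t,t)/\xi(t,t)}\Big)-1,
\end{equation}
where $\Phi$ is the standard normal distribution function and $z_{1-\alpha/2}$ its quantile. Put $c_\eta=e^\eta(e^\eta-1)/2$, and let $d$ be the probability of observing an event of any type by time $\tau$.

\begin{theorem}\label{thm:ci}
\begin{enumerate}
\item[(i)] In every model with $\max_k|\log\theta_k|\le\eta$ and $\ATE(t)\ne0$,
\[
\frac{\gamma(t,t)}{\xi(t,t)}\le\frac{d\,c_\eta^2\,B_K(\eta)}{|\ATE(t)|}.
\]
\item[(ii)] For $0<\delta<B_K(\eta)$, let $\rho_K(\eta,\delta)$ be the supremum of $\gamma(t,t)/\xi(t,t)$ over the models with $\max_k|\log\theta_k|\le\eta$ and $|\ATE(t)|\ge\delta$. Then
\[
e^{-\eta}\Big(1-\frac\delta{B_K(\eta)}\Big)^2\ \le\ \frac{4\delta\,\rho_K(\eta,\delta)}{\eta^2B_K(\eta)}\ \le\ e^{4\eta}.
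\]
\item[(iii)] If $\eta\to0$ and $\eta^3/\delta\to x\in[0,\infty]$, the infimum of the coverage over these models tends to
\[
2\Phi\Big(z_{1-\alpha/2}\big/\sqrt{1+x/C_K}\Big)-1,\qquad C_1=4e,\quad C_K=8\ \ (K\ge2).
\]
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first is the usual description of an efficient variance as a squared dual norm \citep{bkrw}, adapted to our setting. Let $\mathcal V$ be the space of directions $v=(v_1,\dots,v_K)$ of the form
\[
v_k(u,a,z)=h_k(u)+b_ka+\tilde b_k^Tz^{(k)},\qquad h_k\text{ bounded and measurable}.
\]
Give it the semi-inner product $\langle v,v'\rangle=\sum_k\E\int_0^\tau v_kv_k'\,dN_k$, and write $I(v)=\langle v,v\rangle$. Multiplying each $\lambda_k$ by $e^{sv_k}$ preserves the Cox form. By Fubini's theorem, the derivatives of $F_1(t\mid a,z)$ and $\ATE(t)$ at $s=0$ are
\begin{equation}\label{eq:dot}
\begin{gathered}
\dot F_t(v\mid a,z)=\sum_k\int_0^tv_k(u,a,z)\,\omega_k(u,t\mid a,z)\,dF_k(u\mid a,z),\\
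\dot\psi_t(v)=\E\big[\dot F_t(v\mid1,Z)-\dot F_t(v\mid0,Z)\big].
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:dual}
$\xi(s,t)$ is the inner product of $\dot\psi_s$ and $\dot\psi_t$ in the dual of $\mathcal V$. In particular,
\[
\xi(t,t)=\sup\{\dot\psi_t(v)^2/I(v):I(v)>0\}.
\]
In a balanced model, moreover,
\begin{equation}\label{eq:info}
I(v)\ge\frac14\sum_kb_k^2\;\E\int_0^\tau\min_af_k(u\mid a,Z)\,du .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lower}
In every model with $\max_k|\log\theta_k|\le\eta$, we have $\xi(t,t)>0$ and
\[
\big(\E|\Delta(t,Z)|\big)^2\le d\,c_\eta^2\,\xi(t,t).
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
Consider a sequence of balanced models with fixed $\theta$, $\max_k|\log\theta_k|\le\eta$, and $Z\in\{1,\dots,J\}$ for a fixed $J>K$. Suppose that
\begin{enumerate}
\item[(a)] for $k\le K$, $P(Z=k)\to\pi_k>0$ and $F_k(t\mid a,k)\to1$ for $a=0,1$;
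\item[(b)] for each $z>K$, $\Delta(t,z)$ tends to $\mhi(\theta)$ or to $\mlo(\theta)$.
\end{enumerate}
Then $\limsup\xi(t,t)\le4e^\eta\sum_k\kappa_k^2/\pi_k$, where
\[
\kappa_k=\limsup\Big|\sum_{z>K}P(Z=z)\,\frac{\partial F_1(t\mid1,z)}{\partial\log\theta_k}\Big| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Write $B=B_K(\eta)$. By \eqref{eq:B}, $\gamma(t,t)\le B\,\E|\Delta(t,Z)|$. Lemma~\ref{lem:lower} and $\E|\Delta|\ge|\ATE|$ give (i). Since $d\le1$ and $c_\eta\le\eta e^{2\eta}/2$, the upper bound in (ii) follows.

For the lower bound, take $\theta_1=e^\eta$ and, if $K\ge2$, $\theta_2=e^{-\eta}$ and $\theta_k=1$ for $k\ge3$. Stack $K+1$ schedules. For $k\le K$, schedule $k$ is a long phase of cause $k$ alone. The last schedule has an effect tending to $B$, and its stratum has probability $\epsilon\in(\delta/B,1)$. Then
\[
\ATE(t)\to\epsilon B>\delta,\qquad\gamma(t,t)\to\epsilon(1-\epsilon)B^2 .
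\]
The hazards of the last stratum can be made arbitrarily close in $L^1[0,t]$ to those of its schedule, so the $\kappa_k$ may be computed from the schedule.

If $K=1$, the last schedule has cumulative hazard $x_*=\eta/(e^\eta-1)$, and
\[
\kappa_1=\epsilon\,\theta_1x_*e^{-\theta_1x_*}=\frac{\epsilon B\eta}{4\sinh^2(\eta/2)}\le\frac{\epsilon B}\eta,\qquad\pi_1=1-\epsilon .
\]
If $K\ge2$, it is a long phase with hazards $p_*=1/(1+e^\eta)$ and $1-p_*$ for causes 1 and 2. Its treated risk tends to $\theta_1p_*/(\theta_1p_*+\theta_2(1-p_*))$, together with the derivatives in $\theta$. Hence
\[
\kappa_1=\kappa_2=\epsilon p_*(1-p_*)=\frac{\epsilon B}{2\sinh\eta}\le\frac{\epsilon B}{2\eta},\qquad\kappa_k=0\quad(k\ge3),
\]
and we let $\pi_1$ and $\pi_2$ approach $(1-\epsilon)/2$. In both cases Lemma~\ref{lem:upper} gives models in which $\xi(t,t)$ exceeds $4e^\eta\epsilon^2B^2/\{\eta^2(1-\epsilon)\}$ by arbitrarily little, if at all. Thus $\rho_K\ge e^{-\eta}\eta^2(1-\epsilon)^2/(4\epsilon)$. Let $\epsilon\downarrow\delta/B$.

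Finally, $B_1(\eta)\sim\eta/e$ and $B_K(\eta)\sim\eta/2$ for $K\ge2$. If $x>0$, then $\delta/B\to0$ and (ii) gives $\rho_K\to x/C_K$. If $x=0$, the upper bound alone gives $\rho_K\to0$. Now (iii) follows from \eqref{eq:cov}.
\end{proof}

\subsection{Confidence bands}

Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|\hat U_n\|$, and $q$ that of $\|\G_\xi\|$. The norm of a nonzero centered Gaussian process with continuous paths has a continuous, strictly increasing distribution function on $[0,\infty)$ \citep{gaenssler}. Hence $\hat q\to q$ in probability, and the band $\widehat{\ATE}\pm\kappa\hat q/\sqrt n$ has coverage $P(\|\G_\xi+\G_\gamma\|\le\kappa q)$. The usual band has $\kappa=1$. The next theorem shows that above a threshold any slight widening suffices, while below it no fixed widening does.

\begin{theorem}\label{thm:band}
Fix $K$ and $\kappa>1$. Consider the models with $\max_k|\log\theta_k|\le\eta$ and $\|\ATE\|\ge\delta$, where $0<\delta<B_K(\eta)$ and $\eta\to0$.
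\begin{enumerate}
\item[(i)] If $\delta/\{\eta^3\log(1/\eta)\}\to\infty$, then eventually the band has coverage at least $1-\alpha$ in all these models.
\item[(ii)] If $\delta/\{\eta^3\log(1/\eta)\}\to0$, then the infimum of its coverage tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\eta\le1$, and let $c$ and $C$ denote positive constants depending at most on $\alpha$. We use Dudley's entropy bound, Sudakov's minoration and Gaussian concentration \citep[see][]{lt}.

(i) Let $\bar\delta=\sup_t\E|\Delta(t,Z)|\in[\delta,\eta/2]$. By Lemma~\ref{lem:lower},
\[
q\ge z_{1-\alpha/2}\sup_t\xi(t,t)^{1/2}\ge c\,\bar\delta/\eta .
\]
With $\Lambda=\sum_k\Lambda_k(u\mid0,z)$, the mean value theorem gives
\[
|\theta_1S(u\mid1,z)-S(u\mid0,z)|\le(e^\eta-1)(1+\Lambda)\exp(-e^{-\eta}\Lambda).
\]
Integrating against $d\Lambda_1(u\mid0,z)\le d\Lambda$ shows that $\Delta(\cdot,z)$ has total variation at most $C\eta$. Let $V(t)\le C\eta$ be its expected variation on $[0,t]$. Since $|\Delta|\le\eta/2$,
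\[
\E\big(\G_\gamma(t)-\G_\gamma(s)\big)^2\le\eta\min\big(|V(t)-V(s)|,\,2\bar\delta\big).
\]
As $\G_\gamma(0)=0$, Dudley's bound yields
\[
\E\|\G_\gamma\|\le C\int_0^{\sqrt{2\eta\bar\delta}}\sqrt{\log(1+C\eta^2/r^2)}\,dr\le C\sqrt{\eta\bar\delta\log(\eta/\bar\delta)} .
\]
Therefore $\E\|\G_\gamma\|/q\le C\{\eta^3\log(\eta/\delta)/\delta\}^{1/2}\to0$, uniformly over the models.

The S-inequality of \citet{latala} states that if a closed symmetric convex set has centered Gaussian measure $2\Phi(y)-1$, then its dilation by $s\ge1$ has measure at least $2\Phi(sy)-1$. With $s=(1+\kappa)/2$ and Markov's inequality, the coverage is at least
\[
2\Phi(sz_{1-\alpha/2})-1-\frac{\E\|\G_\gamma\|}{(\kappa-s)q},
\]
which eventually exceeds $1-\alpha$.

(ii) Take a balanced model with $Z$ uniform on $[0,1]$, $r_1(z)=e^{Lz}$, $L\ge1$, and $\theta_1=e^\eta$. Let $\Lambda_{01}$ increase linearly from 0 to 1 on $[0,\tau/2]$ and stay constant afterwards. Any competing causes act only after $\tau/2$, with unit hazards. They contribute nothing to \eqref{eq:G}, and it suffices to consider $t\le\tau/2$.

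Put $x_z=x_z(t)=e^{Lz}\Lambda_{01}(t)$ and $\phi(x)=e^{-x}-e^{-\theta_1x}$. Then $\Delta(t,z)=\phi(x_z)$, and
\begin{gather}
\E g(x_Z)=\frac1L\int_{x_0}^{x_1}g(x)\,\frac{dx}x\quad\text{for continuous }g,\label{eq:unif}\\
(\theta_1-1)xe^{-\theta_1x}\le\phi(x)\le(\theta_1-1)xe^{-x},\qquad|\phi'(x)|\le(\theta_1-1)(1+x)e^{-x}.\label{eq:phi}
\end{gather}
Thus $c_0\eta/L\le\|\ATE\|\le C\eta/L$ for an absolute constant $c_0>0$. Choose $L=c_0\eta/\delta$. The hypothesis implies $L\ge1/\eta$ eventually, and $\eta^2L\log L\to\infty$.

\emph{The omitted process is large.} Choose $t_j$ with $\Lambda_{01}(t_j)=1000^{-j}$ for the integers $0\le j\le(L-1)/\log1000$. Let $l>j$. The event $x_Z(t_j)\in[1,2]$ has probability $(\log2)/L$, and on it \eqref{eq:phi} gives
\[
\Delta(t_j,Z)-\Delta(t_l,Z)\ge(\theta_1-1)(e^{-2e}-0.002)\ge c\eta .
\]
The mean of this difference is $O(\eta/L)$, so its variance is at least $c\eta^2/L$ for large $L$. Sudakov's minoration gives $\E\|\G_\gamma\|\ge c\eta\sqrt{(\log L)/L}$. Also $\sup_t\gamma(t,t)\le C\eta^2/L$. By concentration,
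\begin{equation}\label{eq:large}
P\Big(\|\G_\gamma\|\ge c\eta\sqrt{(\log L)/L}\Big)\to1 .
\end{equation}

\emph{The retained process is small.} In this model
\[
\dot\psi_t(v)=b_1\E\big[\theta_1x_Ze^{-\theta_1x_Z}\big]+\E\Big[\phi'(x_Z)\int_0^tv_1(u,0,Z)\,dx_Z(u)\Big].
\]
The first term is at most $|b_1|/L$ in absolute value, and $b_1^2\le CI(v)$ by \eqref{eq:info}, because $x_z(\tau)\ge1$. By the Cauchy--Schwarz inequality, the square of the second term is at most $2I(v)\,\E[\phi'(x_Z)^2(e^{x_Z}-1)]\le CI(v)\eta^2/L$. Lemma~\ref{lem:dual} gives
\[
\sup_t\xi(t,t)^{1/2}\le C\big(1/L+\eta/\sqrt L\big).
\]
The vector $\zeta_1$ in \eqref{eq:G} has two coordinates, and $H_{12}(t)^T\zeta_1$ has variance at most $\xi(t,t)$. Hence $\E\|H_{12}^T\zeta_1\|\le\sqrt2\,\sup_t\xi(t,t)^{1/2}$.

For the other summand of \eqref{eq:G}, identity \eqref{eq:unif} gives
\[
H_{11}(u,t)=\frac{\E[x_Z\phi'(x_Z)]}{\Lambda_{01}(t)}=\frac{\phi(x_1)-\phi(x_0)}{L\Lambda_{01}(t)},
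\]
which does not depend on $u$. By \eqref{eq:phi}, that summand is bounded in absolute value by
\[
\frac{2\eta}L\sum_{z\in\{0,1\}}e^{-x_z(t)}\,|r_1(z)\mathbb M_1(t)| .
\]
Now $s_1(t)\ge(2L)^{-1}\int_1^{e^L}e^{-r\Lambda_{01}(t)}dr$. Restricting the integral to $[1,3/2]$ or to $[e^L/2,e^L]$ shows that $s_1\ge r_1(z)e^{-3x_z/2}/(4L)$ for $z=0,1$. So $r_1(z)\mathbb M_1(t)$ has variance at most $3Le^{3x_z(t)/2}$. Doob's inequality on the blocks $\{t:i\le x_z(t)<i+1\}$ gives
\[
\E\sup_te^{-x_z(t)}|r_1(z)\mathbb M_1(t)|\le\sum_{i\ge0}2\sqrt{3L}\,e^{-i+3(i+1)/4}\le C\sqrt L .
\]
Altogether $\E\|\G_\xi\|\le C(1/L+\eta/\sqrt L)=o\big(\eta\sqrt{(\log L)/L}\big)$. Since $q\le\E\|\G_\xi\|/\alpha$, it follows from \eqref{eq:large} that $P(\|\G_\xi+\G_\gamma\|\le\kappa q)\to0$.
\end{proof}

\subsection{Tests of no effect}

Small effects are the difficult case in Theorems~\ref{thm:ci} and~\ref{thm:band}. An effect of exactly zero, however, may force $\gamma$ to vanish. The \emph{pointwise test} rejects $\ATE(t)=0$, for a fixed $t\in(0,\tau]$, if the wild bootstrap interval excludes zero. The \emph{global test} rejects $\ATE\equiv0$ on $[0,\tau]$ if $\sqrt n\|\widehat{\ATE}\|>\hat q$.

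Call a test \emph{exact at $\theta$} if its rejection probability is $\alpha$ in every null model with hazard ratios $\theta$. This includes the case that no such model exists. Say that it has \emph{size one at $\theta$} if the supremum of these probabilities is one.

\begin{theorem}\label{thm:test}
\begin{enumerate}
\item[(i)] The pointwise test is exact at $\theta$ if $\theta_1\le1$ and $\theta_k\ge1$ for all $k\ge2$, or if $\theta_1\ge1$ and $\theta_k\le1$ for all $k\ge2$. At every other $\theta$ it has size one.
\item[(ii)] The global test has size one at $\theta$ if $\theta_1=1$ and $\theta_j<1<\theta_l$ for some $j,l\ge2$. At every other $\theta$ it is exact.
\end{enumerate}
In particular, the pointwise test is valid in all models if and only if $K=1$, and the global test is valid in all models if and only if $K\le2$.
\end{theorem}

A simple example shows what a third cause permits. Let $Z$ be a fair coin, and take the constant hazards $\lambda_1=1$, $\lambda_2=2^{1+a-z}$ and $\lambda_3=2^{1-a+z}$. The total hazard is 5 if $a=z$ and 6 otherwise. Hence $\Delta(t,1)=-\Delta(t,0)\ne0$ for all $t>0$, so that $\ATE\equiv0$ but $\gamma\not\equiv0$.

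\begin{proof}
(i) The stated condition is equivalent to $\mhi\,\mlo=0$. In that case $\Delta(t,Z)$ has one sign by Theorem~\ref{thm:range}, so $\ATE(t)=0$ forces $\gamma(t,t)=0$.

Otherwise $\mlo<0<\mhi$, and necessarily $K\ge2$. Stack $K$ long single-cause schedules, each with probability $(1-\epsilon)/K$, followed by two schedules with effects tending to $\mhi$ and $\mlo$. The effects in the first $K$ strata tend to zero. Eventually the remaining probability $\epsilon$ can therefore be divided between the last two strata so that $\ATE(t)=0$ exactly. Then $\gamma(t,t)\to\epsilon\,\mhi\,|\mlo|$. By \eqref{eq:dot} we have $\kappa_k\le\epsilon$, so Lemma~\ref{lem:upper} gives $\limsup\xi(t,t)\le4e^\eta K^2\epsilon^2/(1-\epsilon)$, with $\eta=\max_k|\log\theta_k|$. Let $\epsilon\to0$ in \eqref{eq:cov}.

(ii) As $t\downarrow0$, $\ATE(t)/\Lambda_{01}(t)\to(\theta_1-1)\E r_1(Z)$. So the null hypothesis implies $\theta_1=1$. If the competing hazard ratios do not lie on both sides of one, then $\mhi\,\mlo=0$, hence $\gamma\equiv0$ and the test is exact.

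Suppose now that $\theta_1=1$ and $\theta_j<1<\theta_l$. We construct a balanced model with two independent covariates. The model for cause 1 contains $Z_1$, which is uniform on $[0,1]$. The other models contain $Z_2\in\{0,1\}$. The competing causes act only in the middle third of $[0,\tau]$. Their total control hazards $\Lambda_k(\tau\mid0,z_2)>0$ can be prescribed freely. Choose them so that
\[
R_a(z_2)=\exp\Big(-\sum_{k\ge2}\theta_k^{\,a}\Lambda_k(\tau\mid0,z_2)\Big)
\]
satisfies $R_1(0)<R_0(0)$ and $R_1(1)>R_0(1)$, by letting cause $l$ dominate at $z_2=0$ and cause $j$ at $z_2=1$. Then choose the law of $Z_2$ so that $\E R_1(Z_2)=\E R_0(Z_2)=:\bar R$. These choices stay fixed, and constants may depend on them.

Cause 1 acts only in the first and last thirds, with a constant baseline hazard on each. For $\epsilon\in(0,1)$ and $L\ge1$, set
\[
r_1=e^{Lz_1},\qquad\Lambda_{01}(\tau/3)=e^{-2L},\qquad\Lambda_{01}(\tau)=e^{-(1-\epsilon)L}.
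\]
Write $x(t)=e^{LZ_1}\Lambda_{01}(t)$, $t'=t\wedge(\tau/3)$ and $\Pi(t)=e^{-x(t')}-e^{-x(t)}$. Then
\[
F_1(t\mid a,Z)=1-e^{-x(t')}+R_a(Z_2)\Pi(t),
\]
so $\ATE\equiv0$ by independence.

Differentiate in a direction $v$. The part of $v_1$ that is common to both arms cancels, because $\E R_1=\E R_0$. What remains is
\[
\dot\psi_t(v)=\E\Pi(t)\,\ell(v)+\big\{(1-\bar R)\chi(t')+\bar R\chi(t)\big\}b_1,\qquad0\le\chi(t):=\E\big[x(t)e^{-x(t)}\big]\le1/L,
\]
where
\[
\ell(v)=-\sum_a(2a-1)\,\E\Big[R_a(Z_2)\sum_{k\ge2}\int_0^\tau v_k(u,a,Z_2)\,d\Lambda_k(u\mid a,Z_2)\Big].
\]
Survival through the middle third is at least $e^{-1}\min_{a,z_2}R_a(z_2)$. The Cauchy--Schwarz inequality therefore gives $\ell(v)^2\le CI(v)$. On $\{Z_1>1-\epsilon\}$ we have $x(\tau)\ge1$, so \eqref{eq:info} gives $b_1^2\le CI(v)/\epsilon$. The constants do not depend on $L$ or $\epsilon$.

By Lemma~\ref{lem:dual}, $\G_\xi$ is distributed as the above expression for $\dot\psi_t$, with $\ell(v)$ and $b_1$ replaced by jointly normal centered variables of variances at most $C$ and $C/\epsilon$. Consequently
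\[
q\le\frac{\E\|\G_\xi\|}\alpha\le C\Big(\E\Pi(\tau)+\frac1{L\sqrt\epsilon}\Big),\qquad\gamma(\tau,\tau)=\E(R_1-R_0)^2\;\E\Pi(\tau)^2 .
\]
As $L\to\infty$, $\Pi(\tau)\to\ind\{Z_1>1-\epsilon\}$ almost surely. The acceptance probability is at most
\[
P\big(|\G_\xi(\tau)+\G_\gamma(\tau)|\le q\big)\le q/\gamma(\tau,\tau)^{1/2},
\]
whose upper limit is at most $C\sqrt\epsilon$. Let $\epsilon\to0$.
\end{proof}

\section{Discussion}\label{sec:disc}

The wild bootstrap is valid for the effect averaged over the observed covariates. For the population effect, Theorem~\ref{thm:ci}(i) gives a guarantee in terms of quantities that studies routinely report. Suppose that all hazard ratios lie in $[0.8,1.25]$, that $30\%$ of individuals have an observed event, and that the risk difference is $0.03$. Then a nominal $95\%$ interval has asymptotic coverage of at least $94.6\%$, whatever the covariates, the confounding and the censoring. Good performance in simulations is thus compatible with the missing term.

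Theorem~\ref{thm:range} also provides a correction that needs no individual data. Adding
\[
\big(\mhi(\hat\theta)-\widehat{\ATE}(t)\big)_+\big(\widehat{\ATE}(t)-\mlo(\hat\theta)\big)_+\big/n
\]
to a squared wild bootstrap standard error gives asymptotically conservative intervals in every model, because $\mhi$ and $\mlo$ are continuous. When the data are available, the full influence function of \citet{ozenne} is preferable.

Our results have limitations. They assume correctly specified Cox models and describe large-sample limits. The least favorable models have very strong covariate effects, so they mark the limit of what can be guaranteed and should not be read as typical. Theorem~\ref{thm:band} concerns constant-width bands and locates the threshold only up to its order. We have not determined the constant there or the behavior of studentized bands.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
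Any $v\in\mathcal V$ can be written as $v_k=g_k(u)+d_k^T(X_k-e_k(u))$ with $g_k$ bounded. By the definition of $e_k$, the two summands are orthogonal. The vector $w_t=(w_{t,k})_k$ belongs to $\mathcal V$, and
\[
\langle v,w_t\rangle=\sum_k\Big(\int_0^tg_k(u)H_{k1}(u,t)\,d\Lambda_{0k}(u)+d_k^TH_{k2}(t)\Big)=\dot\psi_t(v)
\]
by \eqref{eq:dot}. So $w_t$ represents $\dot\psi_t$. Taking $v=w_s$ gives the covariance of \eqref{eq:G}.

In a balanced model,
\[
I(v)=\frac12\sum_{a,k}\E\int_0^\tau v_k(u,a,Z)^2f_k(u\mid a,Z)\,du .
\]
Since $v_k(u,1,z)-v_k(u,0,z)=b_k$, the sum of the two squares is at least $b_k^2/2$. This proves \eqref{eq:info}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $z$ and write $\Lambda_k=\Lambda_k(\cdot\mid0,z)$. For $\vartheta\in(0,\infty)^K$, put $S_\vartheta=\exp(-\sum_k\vartheta_k\Lambda_k)$ and $\Psi(\vartheta)=\vartheta_1\int_0^tS_\vartheta\,d\Lambda_1$. Then $\Delta(t,z)=\Psi(\theta)-\Psi(\iota)$, where $\iota=(1,\dots,1)$. Differentiation, with an integration by parts for the first coordinate, gives
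\begin{align*}
\partial_1\Psi(\vartheta)&=\Lambda_1(t)S_\vartheta(t)+\sum_{k\ge2}\vartheta_k\int_0^t\Lambda_1S_\vartheta\,d\Lambda_k>0,\\
\partial_k\Psi(\vartheta)&=-\vartheta_1\int_0^t\Lambda_kS_\vartheta\,d\Lambda_1\le0\qquad(k\ge2).
\end{align*}
Along $\vartheta(s)=(1-s)\iota+s\theta$, convexity gives $S_{\vartheta(s)}\le(1-s)S_\iota+sS_\theta$. Also $\vartheta_j(s)\le e^\eta\min(1,\theta_j)$. Therefore
\[
|\partial_k\Psi(\vartheta(s))|\le e^\eta\big\{(1-s)|\partial_k\Psi(\iota)|+s|\partial_k\Psi(\theta)|\big\}.
\]
Integrate over $s$ and use $|\theta_k-1|\le(e^\eta-1)\min(1,\theta_k)$ to obtain
\[
|\Delta(t,z)|\le c_\eta\Gamma(z),\qquad\Gamma(z):=\sum_k\big(|\partial_k\Psi(\iota)|+\theta_k|\partial_k\Psi(\theta)|\big)>0 .
\]
Take $v_1=2a-1$ and $v_k=1-2a$ for $k\ge2$. The signs of the derivatives show that $\dot\psi_t(v)=\E\Gamma(Z)$, and $I(v)=d$. Lemma~\ref{lem:dual} gives $\xi(t,t)\ge(\E\Gamma(Z))^2/d$, which proves both claims.
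\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
All $o(1)$ terms below are uniform in $v$.

\emph{Information on the hazard ratios.} Consider the control arm of stratum $k\le K$, and fix $x>0$. By (a), the cumulative hazard of cause $k$ eventually reaches $x$ before time $t$. Let $y$ be the total cumulative hazard of the other causes at that moment. These causes have probability at least $e^{-x}(1-e^{-y})$, so $y\to0$. Changing variables and then letting $x\to\infty$ gives
\[
\liminf\int_0^\tau\min_af_k(u\mid a,k)\,du\ge\int_0^\infty\min(e^{-x},\theta_ke^{-\theta_kx})\,dx\ge e^{-\eta}.
\]
By \eqref{eq:info},
\begin{equation}\label{eq:b}
I(v)\ge(1-o(1))\,\frac{e^{-\eta}}4\sum_k\pi_kb_k^2 .
\end{equation}

\emph{Strata $z\le K$.} Fix $a$ and $z$, and let $p(u)=(F_1(t)-F_1(u))/S(u)$. Direct differentiation gives $\{Sp(1-p)\}'=-\sum_k\omega_k^2f_k$. Hence
\[
\sum_k\int_0^t\omega_k^2\,dF_k=F_1(t)(1-F_1(t))\to0 .
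\]
By \eqref{eq:dot} and the Cauchy--Schwarz inequality, these strata contribute $o(1)I(v)^{1/2}$ to $\dot\psi_t(v)$.

\emph{Strata $z>K$.} Fix $z$, indicate the arm by a superscript, and put
\[
(g,g')_z=\sum_k\int_0^tg_kg_k'\,(f_k^0+f_k^1)\,du,\qquad g_k^*=\frac{\omega_k^1f_k^1-\omega_k^0f_k^0}{f_k^0+f_k^1}\in[-1,1],
\]
with $0/0=0$. For $g_k=v_k(\cdot,0,z)$, the contribution of the stratum to $\dot\psi_t(v)$ is
\begin{equation}\label{eq:contrib}
P(Z=z)\Big\{(g,g^*)_z+\sum_kb_k\frac{\partial F_1(t\mid1,z)}{\partial\log\theta_k}\Big\}.
\end{equation}

We show that $(g^*,g^*)_z\to0$. Multiply the hazards of cause $k$ in both arms by $1+sg_k^*$, where $|s|\le1/2$, and call the resulting risk difference $\Delta_s$. The hazard ratios are unchanged, so $\mlo\le\Delta_s\le\mhi$ by the first part of the proof of Theorem~\ref{thm:range}. The derivative of $\Delta_s$ at zero is $(g^*,g^*)_z$.

In either arm the perturbed risk is $\int_0^t(1+sg_1^*)e^{-\Lambda-sW}d\Lambda_1$, where $\Lambda$ is that arm's total cumulative hazard and $|W|\le\Lambda$. Its second derivative in $s$ is bounded in absolute value by $\int_0^\infty(2x+\tfrac32x^2)e^{-x/2}dx=32$. Thus
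\[
|\Delta_s-\Delta(t,z)-s\,(g^*,g^*)_z|\le32s^2 .
\]
Take $s>0$ if $\Delta(t,z)\to\mhi$, and $s<0$ if $\Delta(t,z)\to\mlo$. Either way $\limsup(g^*,g^*)_z\le32|s|$, and $|s|$ can be arbitrarily small.

Moreover, $P(Z=z)(g,g)_z\le4I(v)+2\sum_kb_k^2=O(I(v))$ by \eqref{eq:b}. So the first term of \eqref{eq:contrib} is $o(1)I(v)^{1/2}$. Summing over all strata gives
\[
|\dot\psi_t(v)|\le\sum_k(\kappa_k+o(1))|b_k|+o(1)I(v)^{1/2}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:b} and Lemma~\ref{lem:dual} complete the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bhatia and Davis(2000)]{bhatia}
Bhatia, R. and Davis, C. (2000). A better bound on the variance. \emph{American Mathematical Monthly}, 107, 353--357.

\bibitem[Bickel et~al.(1993)]{bkrw}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y. and Wellner, J.~A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

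\bibitem[Che and Mierendorff(2019)]{che}
Che, Y.-K. and Mierendorff, K. (2019). Optimal dynamic allocation of attention. \emph{American Economic Review}, 109, 2993--3029.

\bibitem[Chen and Tsiatis(2001)]{chen}
Chen, P.-Y. and Tsiatis, A.~A. (2001). Causal inference on the difference of the restricted mean lifetime between two groups. \emph{Biometrics}, 57, 1030--1038.

\bibitem[Cheng et~al.(1998)]{cheng}
Cheng, S.~C., Fine, J.~P. and Wei, L.~J. (1998). Prediction of cumulative incidence function under the proportional hazards model. \emph{Biometrics}, 54, 219--228.

\bibitem[Gaenssler et~al.(2007)]{gaenssler}
Gaenssler, P., Moln\'ar, P. and Rost, D. (2007). On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. \emph{Results in Mathematics}, 51, 51--60.

\bibitem[Imbens(2004)]{imbens}
Imbens, G.~W. (2004). Nonparametric estimation of average treatment effects under exogeneity: a review. \emph{Review of Economics and Statistics}, 86, 4--29.

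\bibitem[Karim(2026)]{karim}
Karim, M.~E. (2026). Cluster on the subject, not the record: confidence intervals and simultaneous bands for additive-hazards sequential trial emulation. arXiv:2608.01429.

\bibitem[Lata{\l}a and Oleszkiewicz(1999)]{latala}
Lata{\l}a, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. \emph{Annals of Probability}, 27, 1922--1938.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lin et~al.(1993)]{lin}
Lin, D.~Y., Wei, L.~J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika}, 80, 557--572.

\bibitem[Ozenne et~al.(2020)]{ozenne}
Ozenne, B.~M.~H., Scheike, T.~H., St{\ae}rk, L. and Gerds, T.~A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. \emph{Biometrical Journal}, 62, 751--763. Equation numbers refer to arXiv:1907.12912.

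\bibitem[R\"uhl and Friedrich(2023)]{rf23}
R\"uhl, J. and Friedrich, S. (2023). Asymptotic properties of resampling-based processes for the average treatment effect in observational studies with competing risks. arXiv preprint, June 2023. Our comments refer to this preprint.

\bibitem[R\"uhl and Friedrich(2024)]{rf24}
R\"uhl, J. and Friedrich, S. (2024). Resampling-based confidence intervals and bands for the average treatment effect in observational studies with competing risks. \emph{Statistics and Computing}, 34.

\bibitem[Ye et~al.(2023)]{ye}
Ye, T., Bannick, M., Yi, Y. and Shao, J. (2023). Robust variance estimation for covariate-adjusted unconditional treatment effect in randomized clinical trials with binary outcomes. \emph{Statistical Theory and Related Fields}, 7, 159--163.

\end{thebibliography}

\end{document}
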